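# HORIZON-FREE LEARNING OF TABULAR DEEP HIERARCHICAL MDPS WITH EQUAL SUBTASK LENGTHS, AND THE $\log^* H$ PRICE OF UNEQUAL LENGTHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deep hierarchy has exponentially many states, and its episodes have exponentially many steps. The original regret bound for deep hierarchical MDPs removes the first exponential and keeps the second. We determine how learning in this model depends on the horizon $H$. We assume tabular levels, known structure, timing and rewards, and total reward in $[0,1]$. Let $D$ be the number of transition parameters, which is a *sum* over the levels. When all subtasks of a level have the same length, we obtain expected regret $\tilde O(D^2\sqrt K)$ over $K$ episodes, with no dependence on any horizon, even through logarithms. When subtask lengths are known but arbitrary, this is impossible: two levels of six states each can force regret $\Omega(\sqrt K+\min\{K,\log^* H\})$. We match this iterated logarithm at every depth with an upper bound of $\tilde O(D^2\sqrt K+D^3\log^* H)$. The results are statistical, and our algorithms are not computationally efficient.

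## 1 INTRODUCTION

Reinforcement learning (RL) is hard when there are many states and when a reward is earned only after many decisions. Hierarchical RL addresses both difficulties. It builds a long task from subtasks, each of which is reused in many situations.

The paper *Provable Benefits of Deep Hierarchical RL*, cited below as PBDH, introduced a tabular model of this idea. Its hierarchical MDP (hMDP) has $L$ levels. Level $\ell$ has states $\mathcal S_\ell$, state-action-endstate tuples $\mathcal E_\ell$ and a horizon $H_\ell$, so an episode lasts $H=\prod_\ell H_\ell$ steps. With total reward scaled to $[0,1]$, the regret bound of PBDH is

$$\sum_{\ell=1}^L\tilde O\Big(\tilde H_\ell|\mathcal E_\ell|+\sqrt{K\tilde H_\ell|\mathcal E_\ell||\mathcal S_\ell|}\Big),\qquad \tilde H_\ell=\prod_{i\ge\ell}H_i .$$

The product of the state spaces is gone, but the product of the horizons remains. The bound says nothing before $H$ episodes have been played, and $H\ge2^L$ when all $H_\ell\ge2$.

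Does the number of episodes have to grow with the horizons at all? For flat time-homogeneous MDPs it does not (Li et al., 2021; Zhang et al., 2022). Those theorems give no horizon-free bound here, because an hMDP becomes time-homogeneous only when its clocks are added to the state.

We answer the question with three theorems. Let $D=\sum_\ell|\mathcal S_\ell|(|\mathcal E_\ell|+1)$. Throughout, the structure, timing and rewards are known, and the total reward lies in $[0,1]$.

1. **Equal lengths.** In the model of PBDH, expected regret $\tilde O(D^2\sqrt K)$ is achievable for all $H_1,\dots,H_L$. A policy with expected suboptimality $\epsilon$ can be found in $\tilde O(D/\epsilon^2+D^4/\epsilon)$ episodes (Theorem 4.1).
2. **Unequal lengths, upper bound.** If subtask lengths follow an arbitrary known schedule, expected regret $\tilde O(D^2\sqrt K+D^3\log^*H)$ is achievable. Here higher levels may also pass goals down to lower levels (Theorem 4.2).
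3. **Unequal lengths, lower bound.** For some schedules, regret $\Omega(\sqrt K+\min\{K,\log^*H\})$ is unavoidable with two levels of six states each (Theorem 4.3).

The iterated logarithm $\log^*H$ is the number of applications of $\log_2$ that bring $H$ down to at most 1. In our bounds, $\tilde O$ hides powers of $\log(DK)$ or $\log(D/\epsilon)$ and never a function of $H$. For fixed $D$, the last two theorems determine the worst-case regret up to powers of $\log K$.

The main tool for the second theorem is a martingale inequality. For every $p>1$, it bounds the expected sum of the $p$-th powers of the increments of a value martingale, independently of the horizon. Its constant is exponential in the sum of the level sizes, and the algorithm pays only for the logarithm of that constant.

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithms and theorems. Section 5 outlines the arguments and Section 6 lists open questions. The appendices contain the full proofs.

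## 2 RELATED WORK

Jiang & Agarwal (2018) asked how tabular RL depends on the horizon when total reward is bounded. Wang et al. (2020) and Zhang et al. (2021) reduced the dependence to powers of $\log H$, and Wang et al. (2024) obtained such bounds for general model classes. Li et al. (2021) removed $H$ entirely, at a cost exponential in the number of states. Zhang et al. (2022) obtained regret $\tilde O(\sqrt{S^9A^3K})$, and Zhou et al. (2026) obtained $\tilde O(\sqrt{SAK}+S^8A^3)$. These last three papers are the closest to ours. They treat flat time-homogeneous MDPs.

We borrow two ingredients from them. From Zhang et al. (2022) we take the plan of collecting initial samples with a multiplicatively accurate model that ignores rarely seen transitions. The potential in Lemma A.2 is equivalent to the one that Zhou et al. (2026) use to bound total deviation.

Guarantees for hierarchical RL include Fruit et al. (2017), Wen et al. (2020), Drappo et al. (2023) and Jonsson et al. (2026). Their bounds grow polynomially with horizons or diameters. The same holds for the factored MDP bounds of Osband & Van Roy (2014) and Tian et al. (2020).

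Our analysis of unequal lengths is related to testing a coin with finite memory. The lower bound uses runs of heads and a clock to measure a bias, an idea of Cover (1969). Brody & Verbin (2010) and Steinberger (2013) showed that bounded-width read-once branching programs can detect only biases that are at least inverse polylogarithmic in their length. We need a version in which the expected number of reads replaces the length, and the sum of the level sizes replaces the width. Lemmas B.1 and B.2 supply it. Their form was suggested by the $s$-energy of Chazelle (2011).

## 3 PRELIMINARIES

### 3.1 DEEP HIERARCHICAL MDP

Level $\ell\in[L]$ has a finite state set $\mathcal S_\ell$ and a finite action set $\mathcal A_\ell$. A known map $\zeta$ sends $\mathcal S_\ell$ to a set $\mathcal S'_\ell$ of endstates. For the model of PBDH, take any map that fixes the endstates. Level 0 is a dummy level with one state.

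A known *schedule* $\sigma:[H]\to[L]$ says which level acts at each step. An episode begins by drawing each $s^\ell$ from an initial distribution $P_0^\ell$. At step $h$, with $\ell=\sigma(h)$, the agent sees $(s^1,\dots,s^L)$, plays $a\in\mathcal A_\ell$, and receives a known reward $r_h(s^1,\dots,s^L,a)\ge0$. If $h<H$, the state then changes as follows:

- $s^\ell$ is redrawn from $P(\cdot\mid s^\ell,a,\zeta(s^{\ell-1}))$;
- every lower level $i$ is reset from $P_0^i$;
- higher levels keep their states.

Simultaneous draws are ordered from the highest level down.

Let $\mathcal E_\ell=\mathcal S_\ell\times\mathcal A_\ell\times\mathcal S'_{\ell-1}$. A *row* $e$ of level $\ell$ is either a tuple in $\mathcal E_\ell$ or the initial distribution of that level. Its unknown law is $P_e$. An *edge* $x=(e,s)$ is a row together with an outcome, and $p_x=P_e(s)$. Put

$$d_\ell=|\mathcal E_\ell|+1,\qquad d=\sum_\ell d_\ell,\qquad D=\sum_\ell|\mathcal S_\ell|d_\ell .$$

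There are $d$ rows and $D$ edges.

**Regular schedules.** The schedule of PBDH is the following one, which we call *regular*. A level-0 run is empty. A level-$\ell$ run consists of an initial draw of $s^\ell$ and then $H_\ell$ runs of level $\ell-1$, separated by $H_\ell-1$ steps of level $\ell$. An episode is one level-$L$ run followed by the final step. It contains $G_\ell=\prod_{i>\ell}H_i$ runs of level $\ell$.

**Goal-conditioned hMDPs.** In this more general model, level $\ell$ has any family of $d_\ell\ge2$ rows. The row used for a transition is a known function of the step, the full state and the action. The row used for a reset is a known function of the step and the states of the higher levels.

### 3.2 LEARNING OBJECTIVE

We assume that the total reward is at most 1 on every trajectory of positive probability. Per-step rewards in $[0,1]$ satisfy this after division by $H$. Let $V^\pi$ be the expected total reward of a policy $\pi$, which may depend on the history. The maximum $V^*$ is attained by a deterministic Markov policy. An agent that plays $\pi_k$ in episode $k$ has regret

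$$R(K)=\sum_{k=1}^K(V^*-V^{\pi_k}).$$

## 4 ALGORITHMS

Let $\iota=C\ln(2DK)$ for a large absolute constant $C$. We use two estimators.

The first is accurate in a relative sense. If edge $x=(e,s)$ has occurred at least $n$ times, set

$$\tilde p_{x,n}=\frac{n}{\text{number of draws from }e\text{ up to and including the }n\text{-th occurrence of }x}.$$

The algorithms declare certain edges *mature* and attach such an estimate to each. Normalizing these estimates over the mature edges of row $e$ gives a distribution $\tilde P_e$. A row with no mature edge is *empty*.

The second is a smoothed empirical distribution. Given $n$ draws from a level-$\ell$ row, of which $n_s$ equal $s$, set

$$\hat P_e(s)=\frac{n_s+\iota}{n+|\mathcal S_\ell|\iota},\qquad w_\ell=36|\mathcal S_\ell|\iota .$$

We write $\mathrm{hel}^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$.

### 4.1 AN ALGORITHM FOR REGULAR SCHEDULES

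Algorithm 1 explores the levels from the bottom up. It assigns each row a rate $\kappa_e\in(0,1]$, so that policies rarely use $e$ much more than $1/\kappa_e$ times in an episode. To express this, imagine an independent coin that *rings* with probability $\kappa_e$ just before each use of $e$. We call a ring an *alarm*.

Suppose that the levels below $\ell$ have their rates. Consider a level-$\ell$ run under a policy $\pi$, with lower-level rows $P'$ and level-$\ell$ rows $Q$. Fix a level-$\ell$ row $e$, and flip a coin of bias $\lambda$ before each use of it. The run stops in *success* if this coin rings. It stops in *failure* at a lower-level alarm, or when a draw from an empty level-$\ell$ row is due. Let $\phi_e^\pi(\lambda;P',Q)$ be the probability of success, and define

$$\kappa_e=\min\Big\{\lambda\in[0,1]:\ \max_\pi\phi^\pi_e(\lambda;\hat P,\tilde P)\ge\alpha_\ell\Big\},\tag{1}$$

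with $\kappa_e=1$ if the set is empty. Call $e$ *active* if $\kappa_e<1$. Let $\pi_e$ be the maximizer at $\lambda=\kappa_e$ given by dynamic programming.

---

**Algorithm 1** Bottom-up exploration followed by optimism

1. **Input:** $K$ and $\rho\in(0,1]$. Set $\rho_0=\rho/(6d)$.
2. **For** $\ell=1,\dots,L$, set $\alpha_\ell=\rho_0/G_\ell$, $\nu_\ell=\lceil768(|\mathcal S_\ell|+1)^2\iota\rceil$ and $B_\ell=96dw_\ell$, and do the following.
   - **Plan.** Declare mature the level-$\ell$ edges seen at least $\nu_\ell$ times, with estimates $\tilde p_{x,\nu_\ell}$. Compute $\kappa_e$ and $\pi_e$ for all level-$\ell$ rows.
   - **Test.** For each active level-$\ell$ row $e$, play $\pi_e$ in all level-$\ell$ runs of $\lceil20\iota/\rho_0\rceil$ episodes. If an immature level-$\ell$ edge occurs, return to Plan.
   - **Collect.** For each such row $e$, play $\pi_e$ in the same way for $\lceil40B_\ell/\rho_0\rceil$ episodes. Store their first $n_e=\lceil B_\ell/\kappa_e\rceil$ draws from $e$ in a buffer, and form $\hat P_e$ from it. If there are too few draws, play arbitrarily from now on.
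3. **For** each remaining episode, up to $K$ of them, do the following.
   - For each active $e$, let $m_e$ be the largest number $2^jn_e$, with $0\le j\le\lceil\log_2K\rceil$, that does not exceed the buffer size. Form $\hat P_e$ from the first $m_e$ entries.
   - Choose a policy and a model $Q$ that maximize the expectation of $\min\{1,\text{total reward}\}$, subject to $\mathrm{hel}^2(Q_e,\hat P_e)\le w_\ell/m_e$ for every level $\ell$ and active row $e$ of that level.
   - Play this policy and append its draws to the buffers.

---

### 4.2 AN ALGORITHM FOR ARBITRARY SCHEDULES

Algorithm 2 attaches alarms to edges. Set $\eta=D^2/\sqrt K$ and $\bar n=(16D)^{32D}(3DK)^8$. Define thresholds $n_j$ and budgets $b_j$ by $n_0=0$, $b_0=1$, $n_1=\lceil\iota/\eta\rceil$ and, for $j\ge1$,

$$\begin{aligned}b_j&=\eta n_j/\iota,& n_{j+1}&=2n_j&&\text{if }n_j<\bar n\quad(j\text{ is small}),\\ b_j&=\exp\big(n_j^{1/(16D)}\big),& n_{j+1}&=\lceil b_j\rceil&&\text{if }n_j\ge\bar n\quad(j\text{ is large}).\end{aligned}$$

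The *rank* of an edge $x$ is the largest $j$ such that $x$ has occurred at least $n_j$ times, and we write $b_x=b_j$. Edges of rank $j\ge1$ are mature, with estimates $\tilde p_{x,n_j}$.

Let $\pi$ be a deterministic Markov policy, let $Q$ be a model supported on the mature edges, and let $\lambda\in[0,1]^d$. The *monitored episode* follows $\pi$ and $Q$ and stops at its first alarm. Before a draw from row $e$, there is an alarm with probability $\lambda_e$, or with probability 1 if $e$ is empty. After edge $x$ is drawn, there is an alarm with probability $1/b_x$.

Let $F^\pi_Q(\lambda)$ be the probability of an alarm. Let $v^\pi_Q$ be the expected reward collected before stopping when $\lambda=0$. Write $\mathbf 1_e$ for the unit vector of row $e$.

---

**Algorithm 2** Elimination with restarts

1. **Start a phase.** Compute the ranks and $\tilde P$, and freeze them for the phase.
2. **For** $g=1,\frac12,\frac14,\dots$, let $\Pi_g=\{\pi:v^\pi_{\tilde P}\ge\max_{\pi'}v^{\pi'}_{\tilde P}-g\}$. For each row $e$, do the following.
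   - Find the least $\lambda\in[0,1]$ with $\max_{\pi\in\Pi_g}F^\pi_{\tilde P}(\lambda\mathbf 1_e)\ge g/(16d)$, and let $\pi_{g,e}$ be a maximizer. If there is no such $\lambda$, take any member of $\Pi_g$.
   - Play $\pi_{g,e}$ for $\lceil64d\ln K/g\rceil$ episodes. Whenever an edge $x$ is drawn, raise an alarm with probability $1/b_x$. After an alarm, finish the episode and go to line 1.

---

### 4.3 REGRET BOUNDS

All three theorems use the assumptions of Section 3.

**Theorem 4.1.** *On an hMDP with a regular schedule, Algorithm 1 with $\rho=\min\{1,D^2/\sqrt K\}$ satisfies*

$$\mathbf E\,R(K)=\tilde O(D^2\sqrt K).$$

*For $\epsilon\in(0,1)$, take instead $\rho=\epsilon/2$ and run line 3 for a suitable number $K=\tilde O(D/\epsilon^2)$ of episodes. The algorithm then uses $\tilde O(D/\epsilon^2+D^4/\epsilon)$ episodes in total, and a uniformly random policy from line 3 has expected suboptimality at most $\epsilon$. Neither bound depends on $H_1,\dots,H_L$.*

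**Theorem 4.2.** *On an hMDP with any known schedule, including a goal-conditioned hMDP, Algorithm 2 satisfies*

$$\mathbf E\,R(K)=\tilde O\big(D^2\sqrt K+D^3\log^*H\big).$$

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. For all $H\ge8$ and $K\ge1$, there is a two-level schedule of length $H$ on which every algorithm has*

$$\mathbf E\,R(K)\ge c\big(\sqrt K+\min\{K,\log^*H\}\big)$$

*for some hMDP with six states and at most two actions per level.*

We have not optimized the powers of $D$. In the regret bounds they are larger than those of PBDH, so the improvement is in the dependence on the horizons.

## 5 PROOF SKETCH

A standard analysis pays once for each doubling of a visit count, and a count can double $\log H$ times. To avoid this cost, an agent must use a crude model to collect far more samples than it already has.

Under a regular schedule, a level is a time-homogeneous MDP whose actions are policies for the level below. In such an MDP, an optimal reaching policy tolerates relative errors of order $1/|\mathcal S_\ell|$ at every horizon. A polynomial number of observations of each edge is therefore enough to plan the collection of nearly as many samples as any policy can collect. Lower-level alarms count as failures, so the errors of different levels add up instead of multiplying.

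An arbitrary schedule can amplify tiny errors. The martingale inequality limits this effect: a policy that uses an edge about $b$ times amplifies its relative error by at most $(C\log b)^{2D}$. For large $n$, this means that $n$ observations suffice to plan for $\exp(n^{1/(16D)})$ more. Counts then grow along a tower of exponentials and reach $H$ in $O(\log^*H)$ stages.

The lower bound shows that these stages cannot be skipped. The schedule contains a sequence of gates, each of which demands one more digit of an unknown coin bias. Checking a digit takes exponentially many tosses, but these reveal almost nothing about the next digit.

## 6 CONCLUSION

With bounded total reward, regular tabular hMDPs can be learned from a number of episodes that is polynomial in the sum of the level sizes and independent of all horizons. For arbitrary known schedules, the worst-case price of the horizon is its iterated logarithm. Two questions remain.

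**Goal-Conditioned Hierarchies with Regular Schedules.** Theorem 4.1 uses the fact that a level's dynamics ignore the levels above it. We do not know whether the $\log^*H$ term can be removed when the schedule is regular but goals are passed down.

**Sharper and Faster Algorithms.** The optimal powers of $D$ are open. It would also be useful to find classes of hierarchies for which our planning steps can be done efficiently.

## REFERENCES

- PBDH. *Provable Benefits of Deep Hierarchical RL.* Manuscript.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS, 2010.
- D. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 1984.
- B. Chazelle. The total $s$-energy of a multiagent system. *SIAM J. Control Optim.*, 2011.
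- T. Cover. Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 1969.
- G. Drappo, A. Metelli, M. Restelli. An option-dependent analysis of regret minimization algorithms in finite-horizon semi-Markov decision processes. arXiv:2305.06936, 2023.
- D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. NeurIPS, 2024.
- R. Fruit, M. Pirotta, A. Lazaric, E. Brunskill. Regret minimization in MDPs with options without prior knowledge. NeurIPS, 2017.
- S. Janson. Tail bounds for sums of geometric and exponential variables. *Statist. Probab. Lett.*, 2018.
- T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.
- N. Jiang, A. Agarwal. Open problem: the dependence of sample complexity lower bounds on planning horizon. COLT, 2018.
- A. Jonsson, E. Kaufmann, G. Tedeschi, L. Steccanella. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.
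- Y. Li, R. Wang, L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. FOCS, 2021.
- I. Osband, B. Van Roy. Near-optimal reinforcement learning in factored MDPs. NeurIPS, 2014.
- J. Steinberger. The distinguishability of product distributions by read-once branching programs. CCC, 2013.
- Y. Tian, J. Qian, S. Sra. Towards minimax optimal reinforcement learning in factored Markov decision processes. NeurIPS, 2020.
- R. Wang, S. Du, L. Yang, S. Kakade. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527, 2020.
- Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
- Z. Wen, D. Precup, M. Ibrahimi, A. Barreto, B. Van Roy, S. Singh. On efficiency in hierarchical reinforcement learning. NeurIPS, 2020.
- Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.
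- Z. Zhang, X. Ji, S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT, 2022.
- R. Zhou, Z. Zhang, M. Fazel, S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

# A PROOF OF THEOREM 4.1

## A.1 NOTATION AND TOOLS

Given the mature edges, let $q_e$ be the total probability of the immature edges of row $e$. For a nonempty row, let $\bar P_e$ be $P_e$ conditioned on the mature edges. A true draw can be generated by first flipping a *$q$-coin* of bias $q_e$, and drawing from $\bar P_e$ if it does not ring. We regard the successive draws from each row as an infinite i.i.d. sequence.

We use the standard inequalities $\mathrm{TV}\le\mathrm{hel}$, $\mathrm{hel}^2\le\mathrm{KL}$ and $|\sqrt{p(A)}-\sqrt{q(A)}|\le\mathrm{hel}(p,q)$ for events $A$. We also use two published results.

First, let $Z$ be a sum of $n$ i.i.d. geometric variables on $\{1,2,\dots\}$. Then $\Pr(Z\ge u\mathbf EZ)$ for $u\ge1$, and $\Pr(Z\le u\mathbf EZ)$ for $0<u\le1$, are at most $\exp(-n(u-1-\ln u))$ (Janson, 2018). Hence, for $p_x>0$ and $0<\xi\le1$,

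$$\Pr\big(|\ln(\tilde p_{x,n}/p_x)|>\xi\big)\le2\exp(-n\xi^2/3).\tag{2}$$

Second, there is an absolute constant $C_0$ such that any two laws $\mathbb P,\mathbb Q$ of a finite sequence satisfy

$$\mathrm{hel}^2(\mathbb P,\mathbb Q)\le C_0\,\mathbf E_{\mathbb P}\sum_t\mathrm{hel}^2\big(\mathbb P_t(\cdot\mid\text{past}),\mathbb Q_t(\cdot\mid\text{past})\big)\tag{3}$$

(Foster et al., 2024, following Jayram, 2009).

**Lemma A.1.** *The smoothed estimate from $n$ i.i.d. draws of a level-$\ell$ row satisfies $\mathrm{KL}(P_e\|\hat P_e)\le w_\ell/n$ with probability at least $1-2|\mathcal S_\ell|\exp(-\iota)$.*

*Proof.* Put $a_s=nP_e(s)$ and $c_s=n_s+\iota$. The Chernoff exponent $k\ln(k/a)-k+a$ is at least $(\sqrt k-\sqrt a)^2$. So, with the stated probability, $|\sqrt{n_s}-\sqrt{a_s}|\le\sqrt\iota$ for all $s$. Then $|\sqrt{a_s}-\sqrt{c_s}|\le2\sqrt\iota$ and $\sqrt{a_s}\le2\sqrt{c_s}$, which give $(a_s-c_s)^2\le36\iota c_s$. Since $n\ln(1+|\mathcal S_\ell|\iota/n)\le\sum_s(c_s-a_s)$, we obtain

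$$n\,\mathrm{KL}(P_e\|\hat P_e)\le\sum_s\Big(a_s\ln\frac{a_s}{c_s}-a_s+c_s\Big)\le\sum_s\frac{(a_s-c_s)^2}{c_s}\le w_\ell.\qquad\square$$

## A.2 PROOF OF THEOREM 4.1

The first lemma shows that optimal reaching policies tolerate relative errors.

**Lemma A.2.** *Consider a finite MDP with $n$ ordinary states, two absorbing states called success and failure, and any horizon $T$. Let $Q,Q'$ be time-homogeneous kernels with $|Q-Q'|\le Q'/(4n)$ entrywise. Let $\pi$ be the dynamic programming policy that maximizes the success probability under $Q$. Then its success probability under $Q'$ is at least half of that under $Q$.*

*Proof.* Let $V_t$ be the optimal success probability under $Q$ with $t$ steps left. Time-homogeneity gives $V_t\ge V_{t-1}$. Run $\pi$ under $Q'$, with states $s_0,\dots,s_T$. Put

$$Y_i=V_{T-i}(s_i),\qquad\Delta_i=Y_{i+1}-Y_i,\qquad W=\mathbf E\sum_i|\Delta_i|,\qquad\theta=\frac1{4n}.$$

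Under $Q$, the increment $\Delta_i$ would have conditional mean zero. Hence

$$|\mathbf E[\Delta_i\mid s_i]|\le\theta\,\mathbf E[|\Delta_i|\mid s_i],\qquad\text{and so}\qquad Y_0\le\mathbf EY_T+\theta W.\tag{4}$$

Let $\Phi_i=\sum_u(Y_i-V_{T-i}(u))_+$, where $u$ ranges over the ordinary states. Monotonicity of $V_t$ gives $\Phi_{i+1}\ge\sum_u(Y_{i+1}-V_{T-i}(u))_+$.

Suppose that $s_i$ is ordinary. The term $u=s_i$ rises from 0 to $(\Delta_i)_+$, whose conditional mean is at least $\frac{1-\theta}2\mathbf E[|\Delta_i|\mid s_i]$. By Jensen's inequality and (4), each other term falls in conditional mean by at most $\theta\mathbf E[|\Delta_i|\mid s_i]$. If $s_i$ is absorbing, then $\Delta_i=0$ and $\Phi$ does not decrease.

Summing over $i$ gives $(\frac12-n\theta)W\le\mathbf E\Phi_T\le n\mathbf EY_T$. Thus $\theta W\le\mathbf EY_T$, and (4) gives $Y_0\le2\mathbf EY_T$. $\square$

The next lemma describes the outcome of the exploration.

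**Lemma A.3.** *Line 2 of Algorithm 1 uses $O(D^4\iota^2/\rho)$ episodes. With probability at least $1-1/(2K)$, it fills all buffers, and every policy has probability at most $\rho$ of an alarm in a true episode.*

*Proof.* Each failed test raises the count of an immature edge. So level $\ell$ has at most $|\mathcal S_\ell|d_\ell\nu_\ell+1$ tests. Tests use $O(\sum_\ell|\mathcal S_\ell|^3d_\ell^2\iota^2/\rho_0)=O(D^3\iota^2/\rho_0)$ episodes, and collection uses $O(D^2\iota/\rho_0)$. This proves the first claim.

We prove the following by induction on $\ell$, outside a set of exceptional events.

- **(a)** Each active level-$\ell$ row has a full buffer, and $\mathrm{KL}(P_e\|\hat P_e)\le\kappa_e/(96d)$.
- **(b)** In a true level-$\ell$ run under any policy, the first alarm occurs at a level-$\ell$ row with probability at most $6d_\ell\alpha_\ell$.

Assume both statements for all lower levels, and write $\alpha=\alpha_\ell$.

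*Step 1: replacing the lower-level rows.* A level-$\ell$ run contains $G_i/G_\ell$ runs of level $i$. Each starts afresh, and its dynamics ignore higher levels. By (b), whatever the policy and the level-$\ell$ kernel, a lower-level alarm has probability at most

$$\sum_{i<\ell}\frac{G_i}{G_\ell}\,6d_i\alpha_i\le6d\alpha .$$

Let $N_{e'}$ count the draws from a lower row $e'$ before the run stops. Inactive rows have $N_{e'}=0$, and $\sum_{e'}\kappa_{e'}\mathbf EN_{e'}$ is at most the probability of a lower-level alarm. By (a) and the chain rule, the KL divergence between the stopped runs with lower rows $P$ and $\hat P$ is at most $6d\alpha/(96d)=\alpha/16$. Therefore

$$\Big|\sqrt{\phi^\pi_e(\lambda;P,\bar P)}-\sqrt{\phi^\pi_e(\lambda;\hat P,\bar P)}\Big|\le\frac{\sqrt\alpha}4.\tag{5}$$

*Step 2: replacing the level-$\ell$ rows.* With lower rows $\hat P$, maximizing $\phi_e$ is a time-homogeneous reaching problem of horizon $H_\ell$. Its $n=|\mathcal S_\ell|+1$ ordinary states are $\mathcal S_\ell$ and a start state, which makes the initial draw. An action consists of a deterministic Markov policy for one run of level $\ell-1$ and a map from endstates to $\mathcal A_\ell$. These actions attain the optimum over all policies, since that optimum is attained by a deterministic Markov policy.

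By (2), except with probability $2\exp(-\iota)$ per edge, all estimates satisfy $|\ln(\tilde p_{x,\nu_\ell}/p_x)|\le1/(16n)$. Then $\tilde P$ and $\bar P$ agree entrywise within a factor $\exp(1/(8n))\le1+1/(4n)$. The same holds for the two induced kernels of the reaching problem, so Lemma A.2 applies in both directions.

By continuity, the maximum in (1) at $\lambda=\kappa_e$ is at most $\alpha$, with equality for active rows. Write $\phi^\pi_e(\lambda)=\phi^\pi_e(\lambda;P,\bar P)$, which is nondecreasing in $\lambda$. Lemma A.2 and (5) give

$$\max_\pi\phi_e^\pi(\kappa_e)\le(\sqrt2+\tfrac14)^2\alpha\le3\alpha,\qquad\phi_e^{\pi_e}(\kappa_e)\ge(\tfrac1{\sqrt2}-\tfrac14)^2\alpha\ge\frac\alpha5\ \text{ for active }e.\tag{6}$$

*Step 3: the immature edges.* For active $e$, let $u_e$ be the probability that a true run under $\pi_e$ draws an immature level-$\ell$ edge. The test makes at least $20\iota/\alpha$ independent runs. If $u_e>\alpha/20$, it passes with conditional probability at most $\exp(-\iota)$. We may therefore assume that $u_e\le\alpha/20$ in the test that passes.

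Couple a true run with a $\bar P$-run, so that they agree until the first level-$\ell$ $q$-coin rings. This shows that $u_e\ge\phi^{\pi_e}_e(q_e)$. By (6), $q_e\le\kappa_e$ for every active row. The same inequality is trivial for inactive rows.

Now take any policy, and suppose that the first alarm of the true run is at level $\ell$. In the coupled $\bar P$-run, either a $\kappa_e$-coin or a $q$-coin of some level-$\ell$ row then rings before any lower-level alarm. The probability of this is at most

$$\sum_e\big(\phi_e^\pi(\kappa_e)+\phi_e^\pi(q_e)\big)\le6d_\ell\alpha .$$

This proves (b).

*Step 4: collection.* By the same coupling, a true run under $\pi_e$ contains a ring of the $\kappa_e$-coin with probability at least $\alpha/5-u_e\ge\alpha/10$. Collection makes at least $40B_\ell/\alpha$ independent runs. By Chernoff's bound, except with probability $2\exp(-B_\ell/8)$, these runs contain at least $3B_\ell$ rings, while the first $n_e$ coins of row $e$ contain fewer than $3B_\ell$. Row $e$ is then used at least $n_e$ times. Its draws are fresh, and $n_e$ was fixed beforehand. Lemma A.1 gives $\mathrm{KL}(P_e\|\hat P_e)\le w_\ell/n_e\le\kappa_e/(96d)$, which proves (a).

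The exceptional events have total probability $\mathrm{poly}(D,\iota)\exp(-\iota)\le1/(2K)$. Outside them, (b) bounds the probability of an alarm in an episode by $\sum_\ell G_\ell\cdot6d_\ell\alpha_\ell=\rho$. $\square$

*Proof of Theorem 4.1.* By Lemma A.1 and a union bound over rows and over $j$, except with probability $1/(2K)$, the true model satisfies the constraints in every episode of line 3. This exceptional event and that of Lemma A.3 contribute at most 1 to the expected regret.

Outside these events, let $(\pi_k,Q^k)$ be the choice in episode $k$ of line 3, and let $m_e^k$ be the value of $m_e$ there. Let $N_e^k$ count that episode's draws from $e$ before its first imaginary alarm. Write $w_e=w_\ell$ for a level-$\ell$ row.

Consider the payoff that equals 1 if there is an alarm, and equals the total reward clipped at 1 otherwise. It is a function of the stopped trajectory. By optimism, its mean under $Q^k$ is at least $V^*$. By Lemma A.3, its mean under $P$ is at most $V^{\pi_k}+\rho$. Only active rows are drawn before an alarm, and they satisfy $\mathrm{hel}^2(P_e,Q_e^k)\le4w_e/m_e^k$. Applying (3) to the stopped trajectories gives

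$$V^*-V^{\pi_k}\le\rho+\Big(4C_0\sum_{e\text{ active}}\frac{w_e\,\mathbf E[N_e^k\mid\text{past}]}{m_e^k}\Big)^{1/2}.\tag{7}$$

Fix an active row and put $U_e=\max_kN_e^k/n_e$. Since $\Pr(N_e^k\ge t\mid\text{past})\le\exp(-\kappa_et)$ and $n_e\ge1/\kappa_e$, we have $\mathbf EU_e\le1+\ln K$.

For $j<\lceil\log_2K\rceil$, consider the episodes with $m_e^k=2^jn_e$. All but the last of them add fewer than $2^jn_e$ draws in total. So together they contribute at most $1+U_e$ to $\sum_kN_e^k/m_e^k$. The episodes with $j=\lceil\log_2K\rceil$ contribute at most $U_e$. Hence $\mathbf E\sum_kN_e^k/m_e^k=O(\log^2(2K))$.

Since $\sum_ew_e\le36D\iota$, inequality (7) and Cauchy–Schwarz bound the expected regret of line 3 by

$$K\rho+\tilde O(\sqrt{DK}).$$

Dividing by $K$ and counting the episodes of line 2 gives the second statement of the theorem. Adding the $\tilde O(D^4/\rho)$ episodes of line 2 to the regret gives the first statement when $K>D^4$. For $K\le D^4$, it follows from $R(K)\le K$. $\square$

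# B PROOF OF THEOREM 4.2

## B.1 A MARTINGALE INEQUALITY

For $1<p\le2$, put $\gamma_p=32/(p-1)^2$. Write $\Delta M_t=M_t-M_{t-1}$.

We use Doob's maximal inequality and the following theorem of Burkholder (1984). If $1<p\le2$, the $\delta_i$ are martingale differences, and the $\varepsilon_i\in[-1,1]$ are constants, then $\|\sum_i\varepsilon_i\delta_i\|_p\le(p-1)^{-1}\|\sum_i\delta_i\|_p$.

**Lemma B.1.** *Let $X_0,\dots,X_T$ be a finite, possibly time-inhomogeneous Markov chain with a fixed start, and let $M_t=v_t(X_t)$ be a martingale. Let $\Lambda_1,\dots,\Lambda_{T-1}$ be sets of at most $N$ states, let $\Lambda_T=\varnothing$, and put $\tau=\min\{t\ge1:X_t\notin\Lambda_t\}$. Then*

$$\mathbf E\sum_{t\le\tau}|\Delta M_t|^p\le\gamma_p^{pN}\,\mathbf E|M_\tau-M_0|^p .$$

*Proof.* We use induction on $N$. If $N=0$, then $\tau=1$ and there is nothing to prove. Let $N\ge1$.

*Step 1: one independent copy.* Let $(X',M',\tau')$ be an independent copy of $(X,M,\tau)$, and put $\tau_1=\min\{\tau,\tau'\}$. Cut $[0,\tau_1]$ into pieces at the times when $X_t=X'_t$. Let $(a,b]$ be the $k$-th piece, and condition on the history up to time $a$. The two chains then continue independently from the same state.

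Condition further on the whole path of $X'$. Then $b$ is the exit time of $X$ from the sets $\Lambda_t\setminus\{X'_t\}$ for $t<\tau'$, and $\varnothing$ for $t\ge\tau'$. These sets have at most $N-1$ elements, because $X'_t\in\Lambda_t$ for $t<\tau'$. Applying the induction hypothesis and averaging over the future of $X'$ gives

$$\mathbf E\sum_{a<t\le b}|\Delta M_t|^p\le\gamma_p^{p(N-1)}\,\mathbf E|M_b-M_a|^p .$$

Now reveal the moves of $X$ and $X'$ alternately. The variables $\mathbf 1\{t\le b\}\Delta M_t$ and $-\mathbf 1\{t\le b\}\Delta M'_t$, for $t>a$, form a martingale difference sequence with sum $M_b-M'_b$. Keeping every other term gives $M_b-M_a$. By Burkholder's theorem,

$$\mathbf E|M_b-M_a|^p\le(p-1)^{-p}\,\mathbf E|M_b-M'_b|^p .$$

We have $M_b=M'_b$ for every piece except possibly the last, which ends at $\tau_1$. By symmetry, $\|M_{\tau_1}-M'_{\tau_1}\|_p\le2\|M_{\tau_1}-M_0\|_p$. Summing over the pieces therefore gives

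$$\mathbf E\sum_{t\le\tau_1}|\Delta M_t|^p\le\gamma_p^{p(N-1)}\Big(\frac2{p-1}\Big)^p\,\mathbf E|M_{\tau_1}-M_0|^p.\tag{8}$$

*Step 2: repeating with new copies.* If $\tau_1<\tau$, start a new independent copy from $X_{\tau_1}$ and repeat. This produces rounds with endpoints $0=\tau_0<\tau_1<\dots<\tau_J=\tau$. Put $\delta_j=M_{\tau_j}-M_{\tau_{j-1}}$ for $j\le J$, and $\delta_j=0$ for $j>J$.

By symmetry, each round is the last with probability at least $1/2$, given the history at its start. Hence $\mathbf E|\delta_j|^p\le2\mathbf E[|\delta_j|^p\mathbf 1\{J\le j+1\}]$. Only $j=J-1$ and $j=J$ contribute on the right, so Doob's inequality gives

$$\sum_j\mathbf E|\delta_j|^p\le4\,\mathbf E\max_j|\delta_j|^p\le4\Big(\frac{2p}{p-1}\Big)^p\,\mathbf E|M_\tau-M_0|^p .$$

Apply (8) conditionally to each round. Since $4\big(4p/(p-1)^2\big)^p\le\gamma_p^p$, the induction is complete. $\square$

We now apply this inequality one level at a time. Fix a deterministic Markov policy. List the draws of an episode, including resets, as $t=1,\dots,T$. Their levels $\ell_t$ are determined by the schedule.

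After draw $t$, every level below $\ell_t$ is about to be reset. So the future depends only on $z_t=(s^{\ell_t},\dots,s^L)$, and the row of draw $t+1$ is a function of $(t,z_t)$. This is also true in the goal-conditioned model. We take $z_0$ to be empty.

Allow the process to stop between draws, in one of finitely many absorbing states, with probabilities that depend only on $(t,z_{t-1},z_t)$. Let $X_t$ be the state after draw $t$ and after all stopping coins that precede draw $t+1$. Thus $X_t$ is either $z_t$ or an absorbing state, and $(X_t)$ is a Markov chain.

**Lemma B.2.** *Let $Y$ be a function of $X_T$, and put $M_t=\mathbf E[Y\mid X_t]$. Then*

$$\Big(\mathbf E\sum_t|\Delta M_t|^p\Big)^{1/p}\le\gamma_p^{\sum_\ell(|\mathcal S_\ell|+1)}\|Y-M_0\|_p\le\gamma_p^D\|Y-M_0\|_p .$$

*Proof.* Put $\Gamma_\ell=\gamma_p^{p\sum_{i\le\ell}(|\mathcal S_i|+1)}$. We show by induction on $\ell$ that, if all draws in $(a,b]$ have level at most $\ell$, then conditionally on $X_a$,

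$$\mathbf E\sum_{a<t\le b}|\Delta M_t|^p\le \Gamma_\ell\,\mathbf E|M_b-M_a|^p .$$

For $\ell=0$ the interval is empty. For $\ell\ge1$, let $a=t_0<t_1<\dots<t_m=b$, where the interior times are the level-$\ell$ draws in $(a,b)$. Higher levels are frozen during $(a,b]$. So at an interior time, a chain that has not stopped is in one of $|\mathcal S_\ell|$ states. The martingale is constant after stopping. Lemma B.1, applied to the chain $(X_{t_i})$, gives

$$\sum_i\mathbf E|M_{t_i}-M_{t_{i-1}}|^p\le\gamma_p^{p|\mathcal S_\ell|}\,\mathbf E|M_b-M_a|^p .$$

The interval $(t_{i-1},t_i-1]$ contains only draws of lower levels. Jensen's inequality gives $\|M_{t_i-1}-M_{t_{i-1}}\|_p\le\|M_{t_i}-M_{t_{i-1}}\|_p$, and hence $\|\Delta M_{t_i}\|_p\le2\|M_{t_i}-M_{t_{i-1}}\|_p$. By the induction hypothesis, the draws in $(t_{i-1},t_i]$ contribute at most $(\Gamma_{\ell-1}+4)\,\mathbf E|M_{t_i}-M_{t_{i-1}}|^p$. Finally, $(\Gamma_{\ell-1}+4)\gamma_p^{p|\mathcal S_\ell|}\le \Gamma_\ell$. $\square$

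## B.2 PROOF OF THEOREM 4.2

If $\eta>1/9$, then $R(K)\le K\le9D^2\sqrt K$. So assume that $\eta\le1/9$.

For a mature edge of rank $j$, let $\xi_x=\ln(\tilde p_{x,n_j}/p_x)$. Call a phase *accurate* if $|\xi_x|\le\sqrt{\iota/n_j}$ for all edges of small rank, and $|\xi_x|\le n_j^{-1/4}$ for all edges of large rank. By (2), all phases are accurate except with probability at most

$$2D(1+\log_2\bar n)\exp(-\iota/3)+2D\sum_{n\ge\bar n}\exp(-\sqrt n/3)\le1/K .$$

Let $f^\pi$ be the probability that a true episode under $\pi$ raises an alarm in the current phase. Immature edges always raise an alarm, so $f^\pi=F^\pi_{\bar P}(q)$. By generating the trajectory first and the coins afterwards, we see that $F^\pi_Q$ is nondecreasing in each coordinate and that

$$F_Q^\pi(\lambda)\le\sum_eF_Q^\pi(\lambda_e\mathbf 1_e).\tag{9}$$

**Lemma B.3.** *In an accurate phase, every deterministic Markov policy $\pi$ and every $\lambda$ satisfy*

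$$\tfrac12F^\pi_{\bar P}(\lambda)\le F^\pi_{\tilde P}(\lambda)\le2F^\pi_{\bar P}(\lambda),\qquad|V^\pi-v^\pi_{\tilde P}|\le2f^\pi+3\eta .$$

*Proof.* For $\theta\in[0,1]$, let $Q^\theta_e(x)\propto p_x\exp(\theta\xi_x)$ on the mature edges of $e$. Then $Q^0=\bar P$ and $Q^1=\tilde P$. Put $f(\theta)=F^\pi_{Q^\theta}(\lambda)$.

Consider the monitored episode under $Q^\theta$, possibly with further stopping coins whose biases do not depend on $\theta$. Let $Y$ indicate that it ends in a specified absorbing state. Put $y(\theta)=\mathbf EY$ and $M_t=\mathbf E[Y\mid X_t]$. Let $x_t$ be the edge of draw $t$. Sums over $t$ below include only the draws that are made.

The derivative of $\ln Q^\theta_e(x)$ is $\xi_x$ minus a constant that depends on $e$. The state $X_{t-1}$ determines whether draw $t$ is made and from which row. So that constant is orthogonal to $\Delta M_t$, and differentiating the path probabilities gives

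$$y'(\theta)=\mathbf E\sum_t\xi_{x_t}\Delta M_t .$$

Let $N_x$ count the draws of $x$. Then $\sum_x\mathbf EN_x/b_x\le f(\theta)$, since further stopping only lowers the counts.

Edges of small rank satisfy $\xi_x^2\le\eta/b_x$, and $\mathbf E\sum_t(\Delta M_t)^2\le y$. By Cauchy–Schwarz, their total contribution to $|y'|$ is at most $\sqrt{\eta fy}$.

For an edge $x$ of large rank $j$, take $p=1+1/\ln b_j$. Then $b_j^{1-1/p}\le3$ and $\gamma_p^D=32^Dn_j^{1/8}$. Also $\mathbf E|Y-M_0|^p\le2y$. By Hölder's inequality and Lemma B.2, the contribution of $x$ is at most

$$n_j^{-1/4}(b_jf)^{1-1/p}\gamma_p^D(2y)^{1/p}\le3\cdot32^Dn_j^{-1/8}\cdot2\max\{f,y\}\le\frac{2\eta}D\max\{f,y\}.$$

The last step uses $n_j\ge\bar n$ and $\eta\ge1/K$. Altogether,

$$|y'|\le\sqrt{\eta fy}+2\eta\max\{f,y\}.\tag{10}$$

First take $Y$ to be the alarm indicator, with no further stopping. Then $|f'|\le\frac59f$. Since $\exp(5/9)<2$, the first claim follows.

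For the second claim, take $\lambda=0$ and express the reward as a probability. Let $r_t(z_t)$ be the reward received after draw $t$ and before the next draw. For $t\ge1$, let $A_t(z)$ be the largest possible value of $\sum_{t'>t}r_{t'}(z_{t'})$ along a path of mature edges from $z_t=z$. Put $A_0=1$. Paths of mature edges have positive true probability, so $A_{t-1}(z_{t-1})\ge r_t(z_t)+A_t(z_t)$ along every such path.

After draw $t$, if its edge raises no alarm, use a further coin with three outcomes:

- stop in state *win* with probability $r_t(z_t)/A_{t-1}(z_{t-1})$;
- continue with probability $A_t(z_t)/A_{t-1}(z_{t-1})$;
- otherwise stop in state *lose*.

The process never continues to a zero denominator. The continuation probabilities telescope, so the probability of a win is exactly $v^\pi_{Q^\theta}$. By the bound on $f'$ above, $f(\theta)\le2F^\pi_{\bar P}(0)\le2f^\pi$. Applying (10) to the win indicator gives

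$$|v^\pi_{\tilde P}-v^\pi_{\bar P}|\le\sqrt{2\eta f^\pi}+2\eta\le f^\pi+3\eta .$$

Finally, a true episode and a monitored $\bar P$-episode can be coupled to agree unless the true episode raises an alarm. Hence $|V^\pi-v^\pi_{\bar P}|\le f^\pi$. $\square$

*Proof of Theorem 4.2.* Consider an accurate phase. Call a gap $g$ *safe* if $f^\pi\le g/8$ for all $\pi\in\Pi_g$.

*Step 1: an unsafe gap ends the phase.* Suppose that $g$ is unsafe. By (9) and Lemma B.3, some $\pi\in\Pi_g$ and some row $e$ satisfy $F^\pi_{\tilde P}(q_e\mathbf 1_e)\ge g/(16d)$. So the value $\lambda$ chosen for $(g,e)$ exists and is at most $q_e$. By monotonicity and Lemma B.3,

$$f^{\pi_{g,e}}\ge F^{\pi_{g,e}}_{\bar P}(\lambda\mathbf 1_e)\ge\frac g{32d}.$$

The phase therefore gets past its first unsafe gap with conditional probability at most $K^{-2}$. There are at most $K$ phases. So, except with probability $2/K$, all phases are accurate and none gets past an unsafe gap. The exceptional event contributes at most 2 to the expected regret.

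*Step 2: the regret of a phase.* Suppose that the algorithm is at a gap $g<1$, so the gaps $2g,4g,\dots,1$ are safe. Let $\pi^*$ be an optimal deterministic Markov policy. Put $v^*=\max_\pi v^\pi_{\tilde P}$ and $\delta=v^*-v^{\pi^*}_{\tilde P}\le1$. Then $\pi^*\in\Pi_{g'}$ for a safe gap $g'\le\max\{2g,2\delta\}$. By Lemma B.3,

$$V^*\le v^*-\delta+g'/4+3\eta\le v^*+g/2+3\eta .$$

Every $\pi\in\Pi_g\subseteq\Pi_{2g}$ satisfies $V^\pi\ge v^*-g-g/2-3\eta$. So an episode at gap $g$ has regret at most $2g+6\eta$. This also holds trivially for $g=1$.

A gap $g$ lasts at most $d\lceil64d\ln K/g\rceil$ episodes, and a phase reaches $O(\log K)$ gaps. Hence

$$\mathbf E\,R(K)\le2+6\eta K+O(d^2\log^2K)\cdot\mathbf E[\text{number of phases}].\tag{11}$$

*Step 3: the number of phases.* Charge each completed phase to the edge $x$ that raised its first alarm and to the rank $j$ of $x$. Consider the phases in which $x$ has rank $j$. In all but the last of them, the draws of $x$ are among its first $n_{j+1}$ occurrences. Each such draw raises an alarm with probability $1/b_j$. So the expected charge to $(x,j)$ is at most $1+n_{j+1}/b_j$.

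This quantity is $O(\iota/\eta)$ for rank 0 and for each of the $O(\log\bar n)=\tilde O(D)$ small ranks. It is at most 3 for each large rank.

For large $j$, put $u_j=n_j^{1/(32D)}$, so that $u_j\ge16D\ge32$. Then

$$u_{j+1}\ge\exp\big(u_j^2/(32D)\big)\ge\exp(u_j/2),\qquad\text{and hence}\qquad u_{j+1}/4\ge2^{u_j/4}.$$

No edge occurs more than $KH$ times, so only $O(\log^*(KH))$ large ranks are reached. The expected number of phases is therefore $\tilde O(D^2/\eta+D\log^*H)$. Substituting this into (11), with $d\le D$ and $\eta=D^2/\sqrt K$, proves the theorem. $\square$

# C PROOF OF THEOREM 4.3

## C.1 THE HARD INSTANCES

Level 1 is a counter on $\{0,\dots,5\}$ with a single action. It resets to 0 and increases by one at each level-1 step, up to 5. Each of its states is an endstate. By placing between one and five level-1 steps before each level-2 step, the schedule can present to level 2 any word over five letters. We name the letters $\mathsf G,\mathsf T,\mathsf 0,\mathsf 1,\mathsf P$.

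Level 2 has actions $\{0,1\}$ and six states: *open*, *dead*, and $(b,\text{on})$, $(b,\text{off})$ for $b\in\{0,1\}$. It starts at open and responds to the letters as follows.

- $\mathsf G$ (guess): open moves to $(a,\text{on})$, where $a$ is the action. Every other state moves to dead.
- $\mathsf T$ (toss): $(b,\text{on})$ stays put with an unknown probability $p$, and otherwise moves to $(b,\text{off})$. We call staying put a head.
- $c\in\{\mathsf 0,\mathsf 1\}$ (check): $(b,\text{on})$ moves to open if $b=c$, and to dead otherwise. The state $(b,\text{off})$ moves to $(b,\text{on})$.
- $\mathsf P$ (pay): the reward is 1 if the state is open.

In all other cases the state is unchanged, and all other rewards are zero.

Suppose that $\log^*H\ge48$, and let $J=\lfloor\frac13\log^*H\rfloor\ge16$. Define

$$w=\lceil\ln(100J^2)\rceil,\quad t_1=8w,\quad m_j=\lceil\exp(3t_j)\rceil,\quad t_{j+1}=400wJ^2m_jt_j,\quad\Delta_j=\frac{4w}{t_j}.$$

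For $\beta\in\{0,1\}^J$, instance $\beta$ has $p=\exp(-x_\beta)$, where $x_\beta=1+\sum_{j\le J}\beta_j\Delta_j$. Since $\Delta_1=1/2$ and $\Delta_{j+1}\le\Delta_j/4$, we have $x_\beta\le2$. Moreover,

$$|x_\beta-x_{\beta'}|\ge\tfrac23\Delta_j\quad\text{whenever }\beta\text{ and }\beta'\text{ differ in one of the first }j\text{ bits}.\tag{12}$$

Let $c_j(i)$ be the $j$-th bit of a vector $\beta'$ that minimizes $|x_{\beta'}-(\ln i)/t_j|$. This does not depend on the instance. *Gate* $j$ is the letter $\mathsf G$ followed by the blocks $\mathsf T^{t_j}c_j(i)$ for $i=1,\dots,m_j$. The word consists of gates $1,\dots,J$ followed by one letter $\mathsf P$, so the total reward is at most 1.

The word takes at most $24Jm_Jt_J\le t_{J+1}$ steps. Since $400wJ^2\le4w\exp(w)$ and $w\le t_j/8$, we have $t_{j+1}\le\exp(5t_j)\le2^{2^{t_j}}$. Therefore $\log^*t_{J+1}\le2J+\log^*t_1<3J\le\log^*H$. The word fits in $H$ steps, and we pad the end with level-1 steps.

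## C.2 PROOF OF THEOREM 4.3

**Lemma C.1.** *Suppose that the agent enters gate $j$ at open in instance $\beta$ and guesses $b$. With probability at least $1-2\exp(-w)$, it leaves the gate at open if $b=\beta_j$, and at dead otherwise.*

*Proof.* The outcome is decided at the first block that consists only of heads. Imagine that the blocks continue forever, and let $I$ be the index of this block. It is geometric with mean $\exp(t_jx_\beta)$. By a union bound for the lower tail and Markov's inequality for the upper tail, $|\ln I-t_jx_\beta|\le w$ with probability at least $1-2\exp(-w)$.

On this event, $I\le m_j$ and $|(\ln I)/t_j-x_\beta|\le\Delta_j/4$. The minimizer $\beta'$ that defines $c_j(I)$ then satisfies $|x_{\beta'}-x_\beta|\le\Delta_j/2$. By (12), $c_j(I)=\beta_j$. $\square$

*Proof of Theorem 4.3.* First suppose that $\log^*H\ge48$. By Lemma C.1, guessing $\beta_j$ at every gate $j$ shows that $V^*\ge1-2J\exp(-w)\ge0.98$.

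Draw $\beta$ uniformly at random, and consider the first $\lfloor J/4\rfloor$ episodes of any algorithm. Compare them with an *ideal* experiment in which gate $j$ uses the coin of the truncated vector $(\beta_1,\dots,\beta_j,0,\dots,0)$. This changes the bias at gate $j$ by at most $2\Delta_{j+1}$. The two experiments can therefore be coupled to agree except with probability

$$J\sum_{j\le J}m_jt_j\cdot2\Delta_{j+1}=0.02 .$$

Lemma C.1 applies to the truncated vectors. So, in the ideal experiment, every gate entered at open behaves as the lemma describes, except with probability at most $2J^2\exp(-w)\le0.02$.

In the ideal experiment, $\beta_j$ has no effect until the agent first guesses at gate $j$. We may therefore draw $\beta_j$ immediately after that guess. The correctness of the $J$ first guesses is thus decided by independent fair coins, where unused coins are assigned to gates that are never reached.

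Suppose that the agent earns a reward and all gates behave correctly. Then all $J$ first guesses have been made, and each wrong one has sent a different episode to dead. So at most $J/4$ of them are wrong. By Hoeffding's inequality, this has probability at most $\exp(-J/8)\le0.14$.

In the real experiment, the probability of earning any reward in these episodes is therefore at most $0.18$. Averaged over $\beta$, each of them has expected regret at least $0.8$. Some instance consequently has

$$\mathbf E\,R(K)\ge0.8\min\{K,\lfloor J/4\rfloor\}=\Omega(\min\{K,\log^*H\}).$$

For the term $\sqrt K$, use the word $\mathsf{GP}$, which takes eight steps, and pad it to length $H$. Modify $\mathsf G$ so that action $a$ keeps the state open with an unknown probability $\mu_a$, and otherwise moves it to dead. This is a two-armed Bernoulli bandit, whose minimax regret is $\Omega(\sqrt K)$ (Auer et al., 2002). When $\log^*H<48$, this bound alone proves the theorem. Otherwise, choose whichever of the two schedules gives the larger bound. $\square$
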